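# Doubt That Exit: A Cube-Root Law for Calibrated Early Exits with Markovian Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-exit policy cannot see the loss of a prediction. It sees a score, such as one minus the softmax confidence. Yang, Zhang, Morgenstern and Xu give an optimal policy with recall for scores that form a Markov chain. We ask how much of this guarantee can be carried over to the *true* loss. We assume that losses lie in $[0,1]$, that every exit is perfectly calibrated, and that the law of the scores is known.

For Markovian scores, the answer is a cube root. We construct a model with $O(m^{-1/3})$ exits in which the best score has mean $m$, yet all exits are wrong together with probability $\Omega(m^{1/3})$. Conversely, at any depth, a policy whose selected score has mean $m$ can be converted into one with true loss at most $(6m)^{1/3}$. The conversion adds at most an $O(m^{1/3})$ fraction of a full forward pass to the expected latency.

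The converted policy uses no recall. In fact, recall never improves the worst-case guarantee that calibration provides. Markovian dependency, however, matters: the exponent improves to $1/2$, up to logarithms, for stochastically monotone chains, and second-order chains admit no nontrivial depth-independent guarantee.

## 1 Introduction

Early-exit (EE) models attach classifiers to intermediate layers, so that easy inputs can leave a network early [TMK16]. Yang, Zhang, Morgenstern and Xu [YZMX25a] treat the exit decision as an optimal stopping problem over Markovian losses. They show that no-recall policies cannot approximate the offline optimum within any constant factor. They then derive RECALL, an online-optimal policy that returns the best exit visited so far.

Their model reveals the loss of each visited exit. At inference time the label is missing, so their experiments use $1-\text{softmax}$ instead. The optimality theorem then concerns the loss that the network *reports*. The natural link from reported loss to true loss is calibration [GPSW17]: among the inputs on which an exit reports $r$, its mean loss should be $r$.

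Selection breaks this link. An exit serves only the inputs that the policy assigns to it, and its mistakes may be concentrated on those inputs. The standard remedy is a union bound over exits, which weakens as the network deepens.

We determine, up to a constant factor, the best guarantee that calibration gives in the Markovian model. The lower bound limits every possible improvement of RECALL, because it holds even for a policy that sees the true labels. The matching upper bound is independent of depth, and a simple randomized counter attains it.

Appendix A discusses earlier work and the sources of our techniques.

### 1.1 Contributions

All results assume losses in $[0,1]$, calibration of each exit, and a known, finitely supported law of the scores.

- **A Cube-Root Lower Bound.** For every depth $n\ge4$ and every $m\in(0,1)$, there is a Markovian model whose best score has mean $m$, and on which every policy has true loss at least $\frac15\min\{m^{1/3},\sqrt{nm}\}$. On another Markovian model, RECALL reports a loss near $0$ and has a true loss near $1$ (§3).
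- **Recall Has No Worst-Case Value.** Under arbitrary dependence, every policy is matched by a no-recall policy that is no slower and whose worst-case true loss is no larger (§4.1).
- **A Matching Policy.** For Markovian scores, a counter converts reported loss $m$ into true loss at most $(6m)^{1/3}$. The probability of running past any given exit rises by at most half that amount (§4.2).
- **The Role of Dependency.** We determine the rate for monotone chains up to a polylogarithmic factor, and for second-order chains up to a constant factor (§5).

## 2 Problem Formulation

### 2.1 Scores and Losses of Early Exit Architectures

**Notations.** The model has $n$ exits, the last being the backbone output. On a random input, exit $i$ has an observed *score* $R_i$ and an unobserved *true loss* $L_i\in[0,1]$. Scores lie in a finite set $V\subset[0,1]$, and smaller is better. The law of $R=(R_1,\dots,R_n)$ is known. Reaching exit $i$ takes time $C_i=c_1+\dots+c_i$, where $c_k\ge0$. We condition only on events of positive probability.

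**Markovian Dependency.** As in [YZMX25a], the scores are *Markovian* if $R$ is a Markov chain, whose transition matrices may vary with $i$.

**Assumption 2.1 (Calibration).** *For every $i\in[n]$, $\mathbb E[L_i\mid R_i]=R_i$.*

We call such a vector $L$ *calibrated*. Nothing else is assumed about the joint law of $(R,L)$.

### 2.2 From Exit Policies to Guarantees

A policy $\pi=(\tau,J)$ observes the scores in order, stops at exit $\tau$, and returns the prediction of an exit $J\le\tau$. It may use private randomness independent of $(R,L)$. It is *no-recall* if $J=\tau$.

**Definition 2.2 (Reported and Guaranteed Loss).** *The reported loss of $\pi$ is $\mathbb E[R_J]$, and its true loss is $\mathbb E[L_J]$. Its guaranteed loss is*
$$\operatorname{err}(\pi)=\sup_{L\text{ calibrated}}\mathbb E[L_J],$$
*where the law of $R$ is held fixed.*

For Markovian scores and a weight $\lambda\ge0$, RECALL minimizes $\mathbb E[R_J+\lambda C_\tau]$. We write $\mathrm{OPT}$ for this minimum. The quantity that a user experiences is $\mathbb E[L_J+\lambda C_\tau]$.

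## 3 On Exit Policies with Recall

Calibration does not protect RECALL, even when the backbone is accurate.

**Proposition 3.1 (Failure of Score Minimization).** *Let $r\in(0,1)$ and $n\ge2$. Suppose that $\lambda c_i>0$ for all $i$ and that $\lambda C_n<1-r$. There are Markovian scores and calibrated losses for which the backbone has true loss $r$, while RECALL has reported loss $r$ and true loss at least $1-(1-r)^{n-1}$.*

One might hope that a more careful policy has true loss $O(\mathrm{OPT})$. Our main lower bound rules this out.

**Theorem 3.2 (Cube-Root Lower Bound).** *For every $n\ge4$ and $m\in(0,1)$, there are Markovian scores with $|V|=4$ and calibrated $0$–$1$ losses such that $\mathbb E[\min_iR_i]=m$ and*
$$\Pr(L_1=\dots=L_n=1)\ \ge\ \tfrac15\min\{m^{1/3},\sqrt{nm}\}.$$
*For fixed $m$, the probability on the left is at least $m^{1/3}-o(1)$ as $n\to\infty$.*

Take $n\ge\max\{4,m^{-1/3}\}$ and $\lambda C_n\le m$. Running to the end and recalling the best score shows that $\mathrm{OPT}\le2m$. Yet every policy has true loss at least $m^{1/3}/5$.

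To see where the cube comes from, let $v=m^{1/3}$. At a random depth, an input begins to alternate between a small score and the score $0$. At each small score, it drops out permanently with probability $v$. The bad inputs drop out at the first opportunity, so they make up about a $v$ fraction of all inputs.

A small score belongs to a bad input only if it is both the first and the last small score of that input. These events are conditionally independent, and each has probability about $v$. An exit can therefore report $v^2$ and remain calibrated. The bad inputs contribute about $v\cdot v^2$ to the reported loss, and inputs that reach a zero contribute nothing.

The same gap appears if we compare against the best *true* loss.

**Corollary 3.3 (Regret).** *For $n\ge4$ and $0<m\le1/8$, there is a Markovian law on $n+2$ exits with $\mathbb E[\min_iR_i]=m$, together with two calibrated loss vectors, such that:*

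1. *for each loss vector, some policy has true loss $0$;*
2. *every policy has true loss at least $\frac1{10}\min\{m^{1/3},\sqrt{nm}\}$ for one of the two.*

Appendix B contains the proofs. It also shows that ensembling the exits cannot avoid the cube root.

## 4 On Exit Policies with No Recall

### 4.1 Comparing Against Policies with Recall

For reported loss, recall can help by an unbounded factor, as the example in [YZMX25a, Theorem B.2] shows at zero latency cost. For guaranteed loss, it does not help on any instance.

**Theorem 4.1 (Recall Has No Worst-Case Value).** *Fix any law of the scores, Markovian or not. For every policy $\pi=(\tau,J)$, there is a randomized no-recall policy $\rho$ such that*
$$\operatorname{err}(\rho)\le\operatorname{err}(\pi)\qquad\text{and}\qquad\Pr(\rho>j\mid R)\le\Pr(\tau>j\mid R)\quad\text{for all }j.$$

Thus no-recall policies attain the entire trade-off between guaranteed loss and expected latency. This is a worst-case statement. Recall can still help when more is known about the joint law of scores and losses.

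### 4.2 Exit with No Recall via a Randomized Counter

**Additional Notations.** Fix a threshold $s>0$, and call exit $i$ *low* if $R_i\le s$. Let $T$ be the first low exit, with $T=\infty$ if there is none.

**Definition 4.2 (Entry Weight).** *The entry weight of score $r$ at exit $i$ is $a_i(r)=\Pr(T=i\mid R_i=r)$.*

For Markovian scores, all the weights can be computed in $O(n|V|^2)$ time. One forward pass gives $\Pr(R_i=r)$, and a second gives $\Pr(T\ge i,\,R_i=r)$.

Thresholding exits at $T$, which is the behavior that Proposition 3.1 exploits. Algorithm 1 instead accumulates entry weights until they reach a random level.

> **Algorithm 1: Exit by Counting, COUNTER**
>
> **Require:** a reference policy $(\tau,J)$, such as RECALL, and a threshold $s>0$.
>
> Set $t\leftarrow1/\sqrt{2s}$ and $Z_0\leftarrow0$. Draw $U$ uniformly from $(0,1)$.
>
> **For** $i=1,\dots,n$:
> 1. Observe $R_i$ and set $Z_i\leftarrow Z_{i-1}+t\,a_i(R_i)$.
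> 2. If $Z_i\ge U$, **return** exit $i$. ▷ The counter fires.
> 3. If the reference policy stops at $i$ and no exit so far was low, **return** exit $i$.
>
> **Return** exit $n$.

The entry weights of an input sum to at most $1$ in expectation, whatever the depth. This limits how many mistakes the counter can collect. The Markov property, read backward in time, ensures that the counter fires on most inputs that have a low exit.

**Theorem 4.3 (Cube-Root Guarantee).** *Let the scores be Markovian, and let $(\tau,J)$ be any policy with reported loss $m>0$. There is a threshold $s$, depending only on the law of $R_J$, for which the exit $\rho$ of Algorithm 1 satisfies*
$$\operatorname{err}(\rho)\le(6m)^{1/3},\qquad\Pr(\rho>j)\le\Pr(\tau>j)+\tfrac12(6m)^{1/3}\quad\text{for all }j.$$
*In particular, if the reference policy is RECALL, then every calibrated $L$ satisfies*
$$\mathbb E[L_\rho+\lambda C_\rho]\le\mathrm{OPT}+\big(1+\tfrac12\lambda C_n\big)(6m)^{1/3}.$$

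If $m=0$, exiting at the first zero score gives true loss $0$ with no extra latency. By Theorem 3.2, the exponent $1/3$ in the bound on $\operatorname{err}(\rho)$ is optimal, and the constant $6^{1/3}<1.82$ cannot be lowered below $1$. Appendix C proves both theorems of this section.

## 5 The Role of Markovian Dependency

For a class of score laws, define
$$\Gamma(n,m)=\sup\ \inf_\pi\ \operatorname{err}(\pi),$$
where the supremum is over laws in the class with $n$ exits and $\mathbb E[\min_iR_i]\le m$. This quantity measures accuracy alone and places no constraint on latency.

We compare Markov chains with one smaller class and one larger class. A Markov chain is *stochastically monotone* if $\Pr(R_{i+1}>x\mid R_i=r)$ is nondecreasing in $r$ for all $i$ and $x$. This is one way to formalize the positive correlation that [YZMX25a] describes as typical of real workloads. A process is *second-order Markov* if the law of the next score depends on the past only through the last two scores.

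**Theorem 5.1 (Rates by Dependency).** *For $m\in(0,1)$, the following bounds hold.*

| Class of score laws | Lower bound on $\Gamma(n,m)$ | Upper bound on $\Gamma(n,m)$ |
|---|---|---|
| Monotone Markov, $n\ge2$, $m\le\frac12$ | $\sqrt m$ | $5\sqrt m\,(\log_2(1/m))^{3/2}$ |
| Markov, $n\ge4$ | $\frac15\min\{m^{1/3},\sqrt{nm}\}$ | $\min\{(6m)^{1/3},\sqrt{2nm}\}$ |
| Second-order Markov, or arbitrary, $n\ge2$ | $\min\{\frac12,\sqrt{nm/2}\}$ | $\min\{1,\sqrt{2nm}\}$ |

*In the last row, $\Gamma(n,m)\to1$ as $n\to\infty$ for every fixed $m$.*

The term $\sqrt{2nm}$ comes from thresholding and the union bound. For Markov chains, it has the right order up to depth $m^{-1/3}$, after which the worst case stops growing in order. With one more step of memory, the worst case keeps growing until the guarantee is vacuous. Appendix D gives the proof.

## 6 Conclusions

With calibrated exits and Markovian scores, a reported loss of $m$ certifies that a true loss of order $m^{1/3}$ is attainable. In general it certifies nothing better. The best worst-case guarantee needs no recall, and its independence of depth comes from the Markov property.

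Three questions remain. The best constant in the cube-root law lies between $1$ and $6^{1/3}$, and we have not determined it. The monotone case has a polylogarithmic gap. Finally, we ran no experiments, so we do not know how close trained networks come to these worst cases.

# Appendix

## A Related Work

**Early Exit Models.** The Markovian model and RECALL come from [YZMX25a], and [YZMX25b] extends them to trees and skipped exits. Both treat the loss as observed, and our results do not contradict optimality for that objective. Halting when an accumulated quantity crosses a level is an established design [Gra16, ZXG+20]. What Algorithm 1 adds is the choice of weights and the resulting guarantee.

**Calibration and Selection.** It is classical that selection biases unbiased estimates [SW06], and [SRJS26] documents this for calibrated scores. Proposition 3.1 is an instance of that effect. Kubaty et al. [KSC+25] argue that calibrating individual exits is insufficient. They obtain positive results when each exit's partition of the inputs refines the previous one, which we do not assume.

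The closest quantitative guarantee we know is the union bound of Dou et al. [DLL26]. In a cascade of $K$ conformal tiers of level $\alpha$, it bounds the probability of accepting a wrong answer by $K\alpha$. They remove the factor $K$ by assuming that selection preserves coverage. Theorem 4.3 instead restricts only the dependence among the observable scores.

Other methods calibrate the whole policy or path against labels or the backbone's output [SFG+22, HS26]. They use more information than Assumption 2.1 provides, so Corollary 3.3 does not apply to them. Theorem 3.2 limits any method that returns the prediction of an exit.

**Prophet and Maximal Inequalities.** Hill and Kertz [HK83] give the sharp prophet inequality for dependent, observed variables in $[0,1]$. In our notation, it gives a no-recall reported loss of order $\sqrt m$. Maximal inequalities for conditional expectations with respect to non-nested $\sigma$-fields appear in [DP80, CO22]. Our second-order example adapts the star-shaped configurations of that literature.

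**Techniques.** Conditioning a Markov chain in both time directions to obtain maximal inequalities goes back to Rota [Rot62]. Up to scaling, our counter is the weighted visit count in the proof of the Martin capacity theorem [BPP95], taken at the hitting measure. That proof bounds its second moment, whereas we need its lower tail. Lemma C.1 is a discrete form of a standard argument about compensators of random times [Azé72]. The quantile step in the proof of Theorem 4.1 is the conditional value-at-risk formula [RU00].

## B More Details from Exit with Recall

*Proof of Proposition 3.1.* Draw $E\in[n]$ with $\Pr(E\le j)=(1-r)^{n-j}$. Set $R_j=1$ for $j<E$ and $R_j=r$ for $j\ge E$. This is a Markov chain, because the score $1$ determines the past and the score $r$ determines the future.

Let $L_1=R_1$, and let $L_j=\mathbf 1\{j\le E\}$ for $j\ge2$. These losses are calibrated, since $\Pr(E=j\mid E\le j)=r$ for $j\ge2$. As $R_n=r$, the backbone has true loss $r$.

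Before $E$, continuing to $E$ lowers the best score by $1-r$, which exceeds the total latency cost. From $E$ on, continuing has a positive cost and no benefit. So RECALL stops at $E$ and returns that exit. Its true loss is at least $\Pr(E\ge2)=1-(1-r)^{n-1}$. ∎

The next lemma reduces the construction of losses to the choice of one event.

**Lemma B.1 (Completion).** *If an event $B$ satisfies $\Pr(B\mid R_i)\le R_i$ for all $i$, then there are calibrated $0$–$1$ losses that all equal $1$ on $B$.*

*Proof.* Let $q_i=\Pr(B\mid R_i)$, and set $L_i=1$ on $B$. Off $B$, we have $q_i<1$ almost surely. There, use fresh randomness to set $L_i=1$ with probability $(R_i-q_i)/(1-q_i)$. Then $\mathbb E[L_i\mid R_i]=q_i+(R_i-q_i)=R_i$. ∎

*Proof of Theorem 3.2.* Let $K=\lfloor n/2\rfloor\ge2$, and set
$$v=\min\{m^{1/3},\sqrt{(K-1)m}\},\qquad a=\frac m{v^2}=\max\Big\{m^{1/3},\frac1{K-1}\Big\}.$$
Then $0<v\le a\le1$ and $v<1$. Put $r=av$ and $w=(1+v)/2$, so that $0<r\le v<w<1$.

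**The chain.** Let $b=1/(1+(K-1)a)$. Draw an entry round $E\in[K]$ with $\Pr(E=1)=b$ and $\Pr(E=j)=ab$ for $j\ge2$. Independently, draw i.i.d. Bernoulli$(v)$ variables $\xi_1,\dots,\xi_K$. Let $F$ be the first $j\ge E$ with $\xi_j=1$, or $\infty$ if there is none. For $j\in[K]$, define
$$(R_{2j-1},R_{2j})=\begin{cases}(w,w)&j<E,\\(r,0)&E\le j<F,\\(r,1)&j=F,\\(1,1)&j>F.\end{cases}$$
If $n$ is odd, set $R_n=R_{n-1}$.

To check the Markov property, consider the first $2K$ exits:

- The score $w$ determines the entire past.
- The score $r$ is followed by $1$ or $0$ according to a fresh coin.
- The score $0$ is followed by $r$.
- The score $1$ is absorbing.

Appending a copy of the last score preserves the property.

**The best score.** The minimum score is $r$ if $F=E$, and is $0$ otherwise. The event $\{F=E\}$ has probability $v$ and is independent of $E$. Hence $\mathbb E[\min_iR_i]=vr=m$.

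**The bad event.** Let $B=\{F=E\ge2\}$. We verify the hypothesis of Lemma B.1 at each of the four scores. At score $1$ it is trivial. The score $0$ never occurs on $B$. At score $w$, independence gives $\Pr(B\mid R_i=w)=v<w$.

For the score $r$, let $A_j=\Pr(R_{2j-1}=r)$. Then $A_1=b$ and
$$A_j=(1-v)A_{j-1}+ab\qquad(j\ge2).$$
Since $a\ge v$, induction gives $A_j\ge b$. The event $B\cap\{R_{2j-1}=r\}$ is empty for $j=1$. For $j\ge2$, it equals $\{E=F=j\}$ and has probability $abv$. Therefore $\Pr(B\mid R_{2j-1}=r)\le av=r$.

By Lemma B.1, there are calibrated losses for which every exit is wrong on $B$. Since $(K-1)a\ge1$, we have $b\le1/2$. Also $K-1\ge n/5$ for $n\ge4$. Thus
$$\Pr(B)=v(1-b)\ge\frac v2\ge\frac15\min\{m^{1/3},\sqrt{nm}\}.$$
For fixed $m$ and large $n$, we have $v=a=m^{1/3}$ and $b\to0$, so $\Pr(B)\to m^{1/3}$. ∎

*Proof of Corollary 3.3.* Prepend two exits with constant score $1/2$ to the model above. Since $r\le v\le1/2$, the minimum score is unchanged.

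Choose a $0$–$1$ variable $Q$ with mean $1/2$ that equals $1$ on $\{F=E\}$. This is possible because that event has probability $v\le1/2$. Give the new exits losses $(Q,1-Q)$ in the first loss vector and $(1-Q,Q)$ in the second. Both vectors are calibrated.

For a given loss vector, consider the following policy. It runs to the end and returns an exit with score $0$ if there is one. Such an exit has loss $0$ by calibration. Otherwise $F=E$, and the policy returns the new exit whose loss is $1-Q=0$. This proves (1).

On $B$, the loss of every exit, averaged over the two vectors, is at least $1/2$. A fixed policy behaves identically under both. Its average true loss is therefore at least $\Pr(B)/2$, which proves (2). ∎

**Remark (Ensembles).** Up to a factor of two, Theorem 3.2 can be realized by label noise in binary classification. Let the input consist of $(R,L,\mathbf 1_B)$ and independent fair bits $\beta_0,\dots,\beta_n$. Off $B$, the label is $\beta_0$. On $B$, it is a fair bit independent of the input.

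Exit $i$ predicts $\beta_0$ if $L_i=0$, predicts $\beta_i$ otherwise, and reports $R_i/2$. Given $(R,L)$, it errs with probability $L_i/2$, so it is calibrated. The best score has mean $m/2$, but every function of the input errs with probability at least $\Pr(B)/2$.

## C More Details from Exit with No Recall

### C.1 Removing Recall

*Proof of Theorem 4.1.* Let $p_i=\Pr(J=i\mid R)$ and $F_j=\Pr(\tau\le j\mid R)$. Then $F_j$ depends only on $R_1,\dots,R_j$, and $F_n=1$. Since $J\le\tau$, we also have $F_j\le\sum_{i\le j}p_i$.

**A hard loss vector for $\pi$.** For each $i$ and $r$, choose a quantile $y_i(r)\in[0,1]$ such that
$$\Pr(p_i>y_i(r)\mid R_i=r)\le r\le\Pr(p_i\ge y_i(r)\mid R_i=r),$$
and write $Y_i=y_i(R_i)$. Set $L_i^*=1$ if $p_i>Y_i$, and $L_i^*=0$ if $p_i<Y_i$. On ties, use a value in $[0,1]$, depending on $i$ and $R_i$, that makes $L_i^*$ calibrated. Pointwise, $p_iL_i^*=Y_iL_i^*+(p_i-Y_i)_+$. Hence
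$$\operatorname{err}(\pi)\ge\sum_i\mathbb E[p_iL_i^*]=\sum_i\mathbb E[Y_iR_i]+\sum_i\mathbb E[(p_i-Y_i)_+].\tag{1}$$

**The no-recall policy.** Define $H_0=0$ and
$$d_j=(F_j-H_{j-1}-Y_j)_+,\qquad H_j=\min\{1,\ H_{j-1}+Y_j+d_j\}.$$
The sequence $H$ is nondecreasing, can be computed online, and satisfies $H_j\ge F_j$. Draw $U$ uniformly from $(0,1)$, and let $\rho$ be the first $j$ with $H_j\ge U$. Then $\Pr(\rho\le j\mid R)=H_j\ge F_j$, which is the latency claim.

For any calibrated $L$,
$$\mathbb E[L_\rho]=\sum_j\mathbb E[(H_j-H_{j-1})L_j]\le\sum_j\mathbb E[Y_jR_j]+\mathbb E\Big[\sum_jd_j\Big].\tag{2}$$
By (1) and (2), it remains to show that $\sum_jd_j\le\sum_j(p_j-Y_j)_+$ pointwise.

This is trivial if every $d_j$ is zero. Otherwise, let $k$ be the last index with $d_k>0$. Then $H_{k-1}<F_k=H_k\le1$, so the truncation at $1$ has no effect up to index $k$. Therefore
$$\sum_jd_j=F_k-\sum_{j\le k}Y_j\le\sum_{j\le k}(p_j-Y_j)\le\sum_j(p_j-Y_j)_+.\qquad∎$$

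### C.2 The Randomized Counter

**Lemma C.1 (Accumulated Conditional Probability).** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_k$ be $\sigma$-fields, and let $E_1,\dots,E_k$ be arbitrary events. Put $q_i=\Pr(E_i\mid\mathcal G_i)$ and $A_i=q_1+\dots+q_i$. For every $t>0$ and every $\mathcal G_1$-measurable $W\ge0$,*
$$\sum_i\mathbb E\big[W\,\mathbf 1_{E_i}\,(1-tA_i)_+\big]\le\frac{\mathbb E[W]}{2t}.$$

*Proof.* Since $W$ and $A_i$ are $\mathcal G_i$-measurable, we may replace $\mathbf 1_{E_i}$ by $q_i=A_i-A_{i-1}$, where $A_0=0$. The function $z\mapsto(1-tz)_+$ is nonincreasing, so pointwise
$$\sum_i(A_i-A_{i-1})(1-tA_i)_+\le\int_0^\infty(1-tz)_+\,dz=\frac1{2t}.\qquad∎$$

In the analysis, we define $Z_j=t\sum_{i\le j}a_i(R_i)$ for all $j$, including those after the algorithm stops.

**Lemma C.2 (The Counter Rarely Lags).** *For Markovian scores and every $j\in[n]$,*
$$\Pr(T\le j,\ Z_j<U)\le\frac1{2t}.$$

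*Proof.* The event $\{T=i\}$ depends only on $R_1,\dots,R_i$. The past and future are independent given $R_i$, so for $i\le j$,
$$\Pr(T=i\mid R_i,\dots,R_j)=a_i(R_i).$$
Averaging over $U$ gives
$$\Pr(T\le j,\ Z_j<U)\le\sum_{i\le j}\mathbb E\Big[\mathbf 1\{T=i\}\Big(1-t\sum_{k=i}^ja_k(R_k)\Big)_+\Big].$$
Apply Lemma C.1 with $W=1$, the events $\{T=i\}$ and the $\sigma$-fields $\sigma(R_i,\dots,R_j)$, taken in the order $i=j,j-1,\dots,1$. ∎

*Proof of Theorem 4.3.* Fix a calibrated $L$ and, for now, any $s>0$.

**Loss when the counter fires.** Firing at $i$ requires $Z_{i-1}<U\le Z_i$. Given $(R,L)$, this has probability at most $t\,a_i(R_i)$. The weight $a_i(r)$ vanishes for $r>s$. So firing contributes at most
$$t\sum_i\mathbb E[a_i(R_i)L_i]=t\sum_i\mathbb E[a_i(R_i)R_i]\le ts\sum_i\Pr(T=i)\le ts$$
to the true loss.

**Loss otherwise.** If the algorithm returns without firing, then either $T>\tau$, or $T\le n$ and $Z_n<U$. The first event implies $R_J>s$. The second has probability at most $1/(2t)$ by Lemma C.2. Since losses are at most $1$,
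$$\operatorname{err}(\rho)\le\Pr(R_J>s)+ts+\frac1{2t}=\Pr(R_J>s)+\sqrt{2s}.\tag{3}$$

**The threshold.** Let $v=(6m)^{1/3}$. If the right side of (3) exceeded $v$ for every $s\in(0,v^2/2]$, then
$$m\ge\int_0^{v^2/2}\Pr(R_J>s)\,ds>\int_0^{v^2/2}\big(v-\sqrt{2s}\big)\,ds=\frac{v^3}6=m,$$
a contradiction. Choose an $s$ in this interval for which the right side of (3) is at most $v$.

**Latency.** Suppose that $\rho>j\ge\tau$. Step 3 did not return at $\tau$, so $T\le\tau\le j$. Step 2 did not return at $j$, so $Z_j<U$. By Lemma C.2,
$$\Pr(\rho>j)-\Pr(\tau>j)\le\frac1{2t}=\sqrt{s/2}\le\frac v2.$$
Finally, $\mathbb E[C_\rho]=c_1+\sum_{j=1}^{n-1}c_{j+1}\Pr(\rho>j)\le\mathbb E[C_\tau]+vC_n/2$. For RECALL, $\lambda\mathbb E[C_\tau]\le\mathrm{OPT}$, which gives the last claim. ∎

## D More Details from the Role of Dependency

This appendix proves Theorem 5.1.

### D.1 Markov and Second-Order Chains

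**The union bound.** For any law of the scores, exit at $\min\{T,n\}$. The true loss is at most
$$\Pr(\min_iR_i>s)+\sum_i\mathbb E[L_i\mathbf 1\{R_i\le s\}]\le\Pr(\min_iR_i>s)+ns.$$
Let $u=\sqrt{2nm}$. If this bound exceeded $u$ for all $s\in(0,u/n]$, integration would give $\mathbb E[\min_iR_i]>u^2/(2n)=m$. Hence $\Gamma(n,m)\le\sqrt{2nm}$ for every class.

**Markov chains.** The lower bound is Theorem 3.2. For the remaining upper bound, apply Theorem 4.3 to the policy that runs to the end and returns the best score.

**Second-order chains.** Fix $u,w\in(0,1)$, and put
$$D=(n-1)(1-u)+u,\qquad r=wu/D\in(0,w).$$
With probability $1-u$, the scores are $(r,\dots,r,0)$. With probability $u$, the input is *exceptional*. In that case we draw $E$ uniformly from $[n-1]$, and the scores are $w$ before $E$, $r$ at $E$, and $1$ after $E$.

This process is second-order Markov. The consecutive pairs $(r,r)$ and $(w,w)$ each determine the whole past. After $(w,r)$, $(r,1)$ or $(1,1)$, every later score is $1$. The only other pair, $(r,0)$, occurs at the end.

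Let $B$ be the event that the input is exceptional and an independent Bernoulli$(w)$ variable equals $1$. Its conditional probability is $0$ at score $0$, and is $w$ at scores $w$ and $1$. At score $r$, it is
$$\frac{wu/(n-1)}{1-u+u/(n-1)}=r.$$
By Lemma B.1, every policy has guaranteed loss at least $\Pr(B)=uw$. Also $\mathbb E[\min_iR_i]=ur\le u^2/D$. Letting $w\to1$ shows that $\Gamma(n,m)\ge u$ whenever $u^2/D\le m$.

For $u\le1/2$ we have $D\ge n/2$, so we may take $u=\min\{1/2,\sqrt{nm/2}\}$. For any fixed $u<1$, the condition holds once $n$ is large, so $\Gamma(n,m)\to1$. ∎

### D.2 Monotone Chains

**Lower bound.** Take an event $B$ of probability $\sqrt m$. Set $R_1=\sqrt m$ and $R_2=\dots=R_n=\mathbf 1_B$, and let $L_i=\mathbf 1_B$ for every $i$. The chain is monotone, the losses are calibrated, and $\mathbb E[\min_iR_i]=m$. Every policy has true loss $\sqrt m$.

**Upper bound.** We again use a counter, now with weights at several scales. Fix an integer $N\ge1$, and use the threshold $s=2^Nm$. Let $x_j=\Pr(T>j)$. Markov's inequality gives $x_n\le2^{-N}$. Set $j_0=0$, and for $k\in[N]$ define
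$$j_k=\min\{j:x_j\le2^{-k}\},\qquad I_k=\{i:j_{k-1}<i<j_k\}.$$
For $\ell\in[N]$, let $M_\ell$ be the last low exit in $[1,j_\ell]$, or $0$ if there is none.

By successive quantile transforms, the scores of a monotone chain are nondecreasing functions of independent uniform variables. Harris's inequality [Har60] states that two increasing events in independent variables are nonnegatively correlated. Apply it to "no low exit in $[1,j_k-1]$" and "no low exit in $[j_k,j_\ell]$". For $1\le k\le\ell\le N$, this gives
$$\Pr(M_\ell<j_k)\le\frac{x_{j_\ell}}{x_{j_k-1}}\le2^{k-\ell}.\tag{4}$$

Write $q_i^\ell=\Pr(M_\ell=i\mid R_i)$. The event $\{M_\ell=i\}$ depends only on $R_i,\dots,R_{j_\ell}$, so the Markov property gives $q_i^\ell=\Pr(M_\ell=i\mid R_1,\dots,R_i)$. Let $t_{k\ell}=2N\cdot2^{\ell-k}$, and define
$$Y_i=\begin{cases}\mathbf 1\{R_i\le s\}&i\in\{j_1,\dots,j_N\},\\ \sum_{\ell=k}^Nt_{k\ell}\,q_i^\ell&i\in I_k,\\0&i>j_N.\end{cases}$$
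Each $Y_i$ is a function of $R_i$ that vanishes unless exit $i$ is low. By (4),
$$\mathbb E\Big[\sum_iY_i\Big]\le N+\sum_{k\le\ell}t_{k\ell}\Pr(M_\ell\in I_k)\le N+N^2(N+1)\le3N^3.\tag{5}$$

The policy exits when $Y_1+\dots+Y_i$ first reaches an independent uniform $U\in(0,1)$, or at $n$ if this never happens. Let $W_j=(1-\sum_{i\le j}Y_i)_+$. Given $R$, this is the probability that the counter has not fired by exit $j$.

We show by induction that $\mathbb E[W_{j_\ell}]\le2^{1-\ell}$. This holds for $\ell=0$. For $\ell\ge1$, split according to $M_\ell$.

- The event $\{M_\ell=0\}$ contributes at most $2^{-\ell}$.
- If $M_\ell\in\{j_1,\dots,j_\ell\}$, then $W_{j_\ell}=0$.
- Suppose that $M_\ell=i\in I_k$ for some $k\le\ell$. Since $(1-y-z)_+\le(1-y)_+(1-z)_+$ for $y,z\ge0$,
$$W_{j_\ell}\le W_{j_{k-1}}\Big(1-t_{k\ell}\sum_{h\in I_k,\ h\le i}q_h^\ell\Big)_+.$$
Apply Lemma C.1 along $I_k$, with the events $\{M_\ell=i\}$, the $\sigma$-fields $\sigma(R_1,\dots,R_i)$, and $W=W_{j_{k-1}}$. The event $\{M_\ell\in I_k\}$ then contributes at most $2^{2-k}/(2t_{k\ell})=2^{-\ell}/N$.

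The total is at most $2^{-\ell}(1+\ell/N)\le2^{1-\ell}$, which completes the induction.

As in the proof of Theorem 4.3, firing contributes at most $\sum_i\mathbb E[Y_iR_i]$ to the true loss. By (5), this is at most $3N^3s$. The guaranteed loss is therefore at most
$$3N^32^Nm+2^{1-N}.\tag{6}$$

Let $g=\log_2(1/m)\ge1$ and $\delta=\sqrt{mg^3}$. If $\delta\ge1/2$, the claimed bound $5\delta$ is trivial. Otherwise, take $N=\lfloor\log_2(1/\delta)\rfloor$. Then $1\le N\le g/2$ and $2^N\le1/\delta<2^{N+1}$. So (6) is at most $\frac38\delta+4\delta\le5\delta$. ∎
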